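# Asymptotically Optimal Admission of Electric Vehicles to a Balanced Battery Swapping and Charging Station

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixed queueing network model of a battery swapping and charging station, a vehicle is blocked when a fixed number of vehicles are present, however many batteries are charged. We ask how the admission limit should depend on the charged stock when both waiting and blocking are costly. We answer this for the exponential model with equal arrival rate, swapping capacity and charging capacity. The numbers of servers are fixed, the number $B$ of batteries tends to infinity, and the blocking penalty is proportional to $B^2$. The limiting control problem is two-dimensional, and we solve it in closed form. The optimal admission curve is strictly concave, and its slope is a crossing probability of critical percolation in a trapezoid. The resulting rule comes within $O(1)$ of the minimum cost over all nonanticipating policies, which is of order $B$. Every constant limit $\lceil aB\rceil$, with $a>0$ fixed, exceeds the minimum cost by order $B$.

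**Keywords:** Battery Swapping and Charging Station, Admission Control, Singular Control, Conformal Mapping, Cardy's Formula.

## 1. Introduction

At a battery swapping and charging station (BSCS), an electric vehicle (EV) exchanges a depleted battery (DB) for a fully-charged battery (FB), and the station recharges the DB. An admitted EV may have to wait for a swapping server, and also for an FB. A queue that is acceptable when FBs are plentiful may therefore be too long when they are scarce. This paper asks how many EVs a station should admit, given the number of FBs it holds.

### 1.1. Prior Work on the Model

Tan, Sun, Wu and Tsang [1] model the BSCS as a mixed queueing network (MQN). It has room for $N$ EVs, $S$ swapping servers, $C$ chargers and $B$ batteries. They find the limit of the blocking probability as $B\to\infty$ with the other parameters fixed. A threshold on $C$ separates a charging-limiting mode, where both kinds of waiting persist, from a swapping-limiting mode, where waiting for FBs disappears. The admission limit $N$ is a constant throughout.

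We study the *balanced* station, whose swapping and charging capacities both equal the arrival rate. By [1], these are the smallest capacities that allow arbitrarily small blocking. As $N$ grows, this station approaches the threshold between the two modes. When $N$ and $B$ are comparable, neither queue can be neglected.

### 1.2. Contribution and Organization of This Paper

All results concern the balanced exponential model, with $S,C$ fixed and $B\to\infty$.

1. **Optimal Admission.** For a blocking penalty $\kappa B^2$, we give explicit integrals for the optimal admission curve and the optimal cost. The resulting rule has a bounded optimality gap in the original Markov chain (Theorem 1). This is the main result.
2. **Crossing Probabilities.** The slope of the optimal curve is a percolation crossing probability. It is also the limiting tail of the fraction of batteries that a blocked EV finds depleted. For the constant limits of [1], a second crossing probability determines how often FBs are short (Corollary 2).

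Section 2 reviews related work, and Section 3 defines the control problem. Section 4 states the results, Section 5 proves Theorem 1, and Section 6 concludes. The remaining proofs are in the appendices.

## 2. Literature Review

Three streams of research are relevant.

The first concerns the *operation of BSCSs*. Sun, Tan and Tsang [2] optimize charging in the MQN, and Cheng and Yao [3] derive threshold charging policies under time-varying demand. Sloothaak et al. [4] analyze load balancing among stations. Swaps are instantaneous in [3, 4], which makes a single station one-dimensional.

The second concerns *admission control and singular control*. The pair (EVs, DBs) is a tandem queue with a finite second buffer. Ghoneim and Stidham [5] established monotonicity properties of optimal admission to two queues in series. In heavy traffic such problems become singular control problems, which are well understood in one dimension [6]. In two dimensions, free boundaries have been characterized through optimal stopping [7] or computed numerically [8, 9]. We know of no earlier closed form for the admission boundary of the MQN or of the corresponding tandem queue. Our construction uses the hodograph method, classical in seepage problems [10]. Bounding an optimality gap by Taylor expansion of a continuous value function is also an established idea [11].

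The third concerns *conformal methods for uncontrolled systems*. Newell [12] used conformal maps for the diffusion approximation of a tandem line with equal rates and constant buffers, and his work is the closest to ours. Harrison, Landau and Shepp [13] expressed stationary densities of driftless planar reflected Brownian motions through conformal maps; see [14] for polygons. Dai and Dai [15] proved a heavy-traffic limit for finite buffers. Our Theorem 2 is a supporting result of this known type, which we prove directly for the chain with a curved boundary. Links between obliquely reflected Brownian motion and percolation were found, for hitting distributions, by Lawler, Schramm and Werner [16] and by Dubédat [17].

## 3. The Controlled Queueing Network

### 3.1. Assumptions and Notations

As in [1], arrivals are Poisson with rate $\lambda$. Swapping and charging times are exponential with rates $\nu$ and $\mu$. We assume balance and choose the time unit so that
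$$\lambda=S\nu=C\mu=1.$$
The state $(n,b)$ counts EVs and FBs, and it starts at $(0,B)$. Admissions, charge completions and swap completions move it by
$$e_1=(1,0),\qquad e_2=(0,1),\qquad e_3=(-1,-1).$$
A *policy* chooses predictable intensities for these jumps, subject to
$$0\le r_1\le1,\qquad 0\le r_2\le\frac{\min\{B-b,C\}}{C},\qquad 0\le r_3\le\frac{\min\{n,b,S\}}{S}.$$
Thus a policy may use the whole history, randomize, idle servers, and admit any number of EVs. We write $d_j=1-r_j$, so that $d_1$ is the blocking rate.

An *admission curve* is a nondecreasing, 1-Lipschitz function $g:[0,1]\to(0,\infty)$. The *$g$-rule* keeps $r_2,r_3$ maximal and admits an EV exactly when $n<Bg(b/B)$. The constant curve $g\equiv a$ gives the MQN of [1] with $N=\lceil aB\rceil$.

### 3.2. Generator and Balance Equations

Put $\delta=1/B$ and $z=(x,y)=(\delta n,\delta b)$, which lies in $\Sigma=[0,\infty)\times[0,1]$. Let $\partial_j$ be the derivative along $e_j$, and define
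$$\mathcal L=\tfrac12\sum_j\partial_j^2=\partial_x^2+\partial_x\partial_y+\partial_y^2,\qquad 
D_jW(z)=\frac{W(z+\delta e_j)-W(z)-\delta\,\partial_jW(z)}{\delta^2}.$$
Since $e_1+e_2+e_3=0$, the generator $\mathcal A$ satisfies
$$\delta^{-2}\mathcal AW=\sum_j r_jD_jW-\delta^{-1}\sum_jd_j\,\partial_jW, \tag{1}$$
where terms with $r_j=0$ are omitted from the first sum.

Under the $g$-rule, each of the three jumps preserves the inequality
$$x<g(y)+\delta. \tag{2}$$
The chain therefore has finitely many reachable states, and it can return to $(0,B)$ from each of them. Its unique steady-state distribution $\boldsymbol\pi$ satisfies $\int\mathcal AW\,d\boldsymbol\pi=0$. Taking $W=x$ and $W=y$ gives
$$\int d_j\,d\boldsymbol\pi=\mathbb P_g,\qquad j=1,2,3, \tag{3}$$
where $\mathbb P_g>0$ is the blocking probability.

### 3.3. Performance Metric: Waiting and Blocking Cost

Each EV present costs one unit per unit time, and each blocked EV costs $K$. The cost of a policy is
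$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big(n(u)+Kd_1(u)\big)\,du,$$
and $J^*$ is the infimum over all policies.

We take $K=\kappa B^2$ with $\kappa>0$ fixed. To see why, note that with unlimited FBs a limit $N$ costs about $N/2+K/N$. Our scaling is thus the one in which the best $N$ is comparable to $B$.

## 4. Asymptotic Analysis of Admission Rules

### 4.1. The Optimal Admission Curve

Fix a parameter $k\in(0,1)$. For $\xi<1$, let
$$m(\xi)=c\,|\xi(1-\xi)|^{-1/3}(1-k\xi)^{-2/3},\qquad 
h(\xi)=1-\frac{\left|\int_0^\xi|u(1-u)|^{-2/3}du\right|}{\int_0^1|u(1-u)|^{-2/3}du},$$
where $c$ is chosen so that $\int_0^1m=1$. Define a function $f$ on $[0,1]$ and two numbers by
$$f\Big(\int_0^\xi m\Big)=\int_{-\infty}^\xi hm\quad(0\le\xi\le1),\qquad 
\gamma(k)=\int_{-\infty}^0m,\qquad \kappa(k)=\gamma(k)-\int_0^1f. \tag{4}$$
The slope of $f$ at $\int_0^\xi m$ is $h(\xi)$. Hence $f$ is a strictly concave admission curve with $f'(0)=1$ and $f'(1)=0$.

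**Theorem 1.** *Consider the balanced station with $S$, $C$ and $\kappa>0$ fixed, and let $K=\kappa B^2$. There is exactly one $k\in(0,1)$ with $\kappa(k)=\kappa$. For the corresponding $f$ and $\gamma=\gamma(k)$, as $B\to\infty$,*
$$J^*=\gamma B+O(1)\qquad\text{and}\qquad J(f\text{-rule})=J^*+O(1).$$

*Proof.* See Section 5. ∎

**Remark 1.** Near a stockout, each additional FB justifies one more waiting EV. Near a full stock it justifies none. The total rise $f(1)-f(0)=\int_0^1hm$ is less than $1/2$ and tends to $1/2$ as $k\to0$. Indeed, $h(\xi)+h(1-\xi)=1$ on $[0,1]$, and the factor $(1-k\xi)^{-2/3}$ shifts weight toward small values of $h$.

### 4.2. Steady State under an Arbitrary Curve

Identify $(x,y)$ with the complex number $z=x+\omega y$, where $\omega=e^{2\pi i/3}$. The jump directions become $e_j=\omega^{j-1}$, and the transition diagram becomes part of the triangular lattice. The region $\Omega_g=\{0\le y\le1,\ 0\le x\le g(y)\}$ is bounded, in counterclockwise order, by the arcs
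$$\Gamma_1:\ x=g(y),\qquad\Gamma_2:\ y=1,\qquad\Gamma_3:\ xy=0.$$
Let $U$ map $\Omega_g$ conformally onto an equilateral triangle with unit sides, sending $\Gamma_j$ to the side with outer normal $e_j$. With $dA$ denoting area in the $z$-plane, put $\alpha=\frac43\int_{\Omega_g}\operatorname{Re}U'\,dA$.

**Theorem 2.** *For every admission curve $g$, we have $\operatorname{Re}U'>0$ inside $\Omega_g$, and $B\,\mathbb P_g\to1/\alpha\in(0,\infty)$. Moreover, in the sense of weak convergence,*
$$\boldsymbol\pi\to\frac4{3\alpha}\operatorname{Re}U'\,dA\ \text{ on }\Omega_g,\qquad 
\frac{d_j\boldsymbol\pi}{\mathbb P_g}\to|dU|\ \text{ on }\Gamma_j.$$

**Corollary 1.** *In the setting of Theorem 1, every admission curve $g\ne f$ has $\lim_{B\to\infty} J(g\text{-rule})/B>\gamma$. This applies in particular to every constant curve.*

*Proofs.* See Appendix C. ∎

### 4.3. Interpretation by Crossing Probabilities

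We recall Cardy's formula in Carleson's form, proved by Smirnov [18]. Let $A_1,A_2,A_3,X$ lie in this cyclic order on the boundary of a polygon. Let $\Phi$ map the polygon conformally onto a unit equilateral triangle, with $A_1,A_2,A_3$ going to the vertices. Color the sites of a fine triangular lattice black or white by independent fair coins. As the mesh vanishes, the probability of a black path between the arcs $A_1A_2$ and $A_3X$ tends to $|\Phi(X)-\Phi(A_3)|$. We call this limit the *crossing probability*.

Let $H(a)$ be the crossing probability between the sides $y=0$ and $y=1$ of the parallelogram $\Omega_a$. It is the limiting chance that the player who owns those sides wins a randomly colored $\lceil aB\rceil\times B$ game of Hex. See [19] for a recent study of this function. Following [1], let $\mathbb P_{\rm enough}=\boldsymbol\pi(b\ge\min\{n,S\})$.

**Corollary 2.** *For the balanced station with $S,C$ fixed, the following hold.*

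*(a) Take the isosceles trapezoid with angles $60^\circ$ and $120^\circ$, short base $1$ and legs $\gamma$. Mark the short base at distance $u\in(0,1)$ from one leg. Then $f'(u)$ is the crossing probability between that leg and the part of the short base beyond the mark.*

*(b) Under the $f$-rule, the probability that a blocked EV finds at least $uB$ DBs tends to $f'(u)$.*

*(c) For the MQN of [1] with $N=\lceil aB\rceil$ and blocking probability $\mathbb P_{\rm MQN}$,*
$$\lim_{B\to\infty}\frac{1-\mathbb P_{\rm enough}}{\mathbb P_{\rm MQN}}=H(a)\sum_{i=0}^{S-1}\frac{S!}{i!\,S^{S-i}}.$$

*Proof.* See Appendix D. ∎

## 5. Proof of Theorem 1

The proof has four steps. Step 1 parametrizes $\Omega_f$ by a trapezoid. Step 2 uses the trapezoid's coordinates as second derivatives of a value function. Step 3 compares this function with the controlled chain. In these three steps $k$ is fixed, $\gamma=\gamma(k)$ and $\kappa=\kappa(k)$. Step 4 shows that every penalty corresponds to exactly one $k$.

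### 5.1. Step 1: A Change of Variables

Let $\tau=e^{i\pi/3}$, so that $\tau^2=\tau-1$. Consider the trapezoid
$$\mathcal T=\{\zeta=s+\tau t:\ 0\le s\le\gamma,\ -s\le t\le1\}.$$
Its vertices in counterclockwise order are $0$, $\zeta_0=\gamma\bar\tau$, $\gamma+\tau$ and $\tau$. Let $F$ map $\mathcal T$ conformally onto the triangle with vertices $0,1,\tau$, with
$$F(\zeta_0)=0,\qquad F(\tau)=1,\qquad F(0)=\tau.$$
Write $F=p+\tau q$ with $p,q$ real. Then $p,q\ge0$, and
$$p=0\ \text{ on }s+t=0,\qquad q=0\ \text{ on }s=\gamma\text{ and on }t=1,\qquad p+q=1\ \text{ on }s=0. \tag{5}$$
Define real functions $x,y$ on $\mathcal T$ by $-x+\tau y=\int_{\zeta_0}^\zeta F$. Equivalently, they vanish at $\zeta_0$ and satisfy
$$dx=-p\,ds+q\,dt,\qquad dy=q\,ds+(p+q)\,dt. \tag{6}$$

**Lemma 1.** *The map $(s,t)\mapsto(x,y)$ is a homeomorphism of $\mathcal T$ onto $\Omega_f$, and the sides correspond as follows.*

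| Side of $\mathcal T$ | Side of $\Omega_f$ |
|---|---|
| $s=\gamma$ | $x=0$ |
| $s+t=0$ | $y=0$ |
| $t=1$ | $y=1$ |
| $s=0$ | $x=f(y)$, with $t=y$ |

*The inverse is smooth in the interior, where*
$$s_x=-\frac{p+q}{|F|^2},\qquad s_y=t_x=\frac q{|F|^2},\qquad t_y=\frac p{|F|^2}. \tag{7}$$
*These derivatives are $O\big((x+y)^{-1/2}\big)$, uniformly.*

*Proof.* See Appendix A. ∎

### 5.2. Step 2: The Value Function

Regard $s,t$ as functions of $(x,y)$. Extend them continuously to $\Sigma$ by setting $s=0$ and $t=y$ for $x\ge f(y)$. We prescribe
$$V_{xx}=s,\qquad V_{xy}=t-y,\qquad V_{yy}=\gamma-\min\{x,f(y)\}-s-t+y,\qquad\nabla V(0,1)=0. \tag{8}$$

**Lemma 2.** *There is a function $V\in C^2(\Sigma)$ satisfying (8), with bounded first and second derivatives. It has the following properties.*

1. *$\mathcal LV+x=\gamma+(x-f(y))^+$.*
2. *$\partial_1V\le\kappa$, with equality exactly when $x\ge f(y)$. In particular $\kappa>\partial_1V(0,1)=0$.*
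3. *$\partial_2V\le0$, with equality on $y=1$. Also $\partial_3V\le0$, with equality on $xy=0$.*
4. *There is $\varphi\in C^1(\Sigma)$, independent of $\delta$ and with bounded gradient, such that*
$$\big|D_jV-\tfrac12\partial_j^2V\big|\le\delta\,D_j\varphi$$
*at every $z$ with $z,\,z+\delta e_j\in\Sigma$, for all $0<\delta<1$.*

*Proof.* See Appendix B. ∎

Properties 1–3 are the optimality equation of the limiting singular control problem. Property 4 controls the discretization error, even though the bounds on third derivatives degenerate at the origin.

### 5.3. Step 3: Bounds for the Markov Chain

For a large constant $M$, put
$$W_\pm=V\pm\delta\big(\varphi+M(2x-y)\big).$$
By (1), the linear term contributes $\pm M(d_2+d_3-2d_1)$ to $\delta^{-2}\mathcal AW_\pm$. It lets us charge all boundary errors to the blocking rate.

**Lower bound.** Under any policy, (1) and property 4 give
$$\delta^{-2}\mathcal AW_+\ge\mathcal LV-\sum_jd_j\Big(\delta^{-1}\partial_jV+\tfrac12\partial_j^2V+\partial_j\varphi\Big)+M(d_2+d_3-2d_1).$$
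Take $M\ge\sup\big(\tfrac12|\partial_j^2V|+|\partial_j\varphi|\big)$ for each $j$. By properties 1–3, the right side is at least $\gamma-x-(\kappa B+3M)d_1$. With $\varepsilon=3M/(\kappa B)$, it follows that
$$B^3\mathcal AW_+\ge\gamma B-(1+\varepsilon)(n+Kd_1). \tag{9}$$

Suppose $J<\infty$. Then $\mathbb E\,n(T)$ is bounded along some sequence $T\to\infty$. The function $W_+$ is Lipschitz and the jump rates are bounded, so Dynkin's formula applies. It shows that $T^{-1}\mathbb E\int_0^T\mathcal AW_+\to0$ along that sequence. Averaging (9) gives
$$J\ge\frac{\gamma B}{1+\varepsilon}\ge\gamma B-\frac{3M\gamma}\kappa. \tag{10}$$

**Upper bound.** In the same way,
$$\delta^{-2}\mathcal AW_-\le\mathcal LV-\sum_jd_j\Big(\delta^{-1}\partial_jV+\tfrac12\partial_j^2V-\partial_j\varphi\Big)-M(d_2+d_3-2d_1).$$
Under the $f$-rule, (2) gives $\mathcal LV\le\gamma+\delta-x$. Properties 2 and 3 and the bounded Hessian give three further facts:

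- If $d_1>0$, then $x\ge f(y)$, so $\partial_1V=\kappa$.
- If $d_2>0$, then $1-y<C\delta$, so $\partial_2V=O(\delta)$.
- If $d_3>0$, then $\min\{x,y\}<S\delta$, so $\partial_3V=O(\delta)$.

After enlarging $M$, depending only on $S$, $C$ and $k$, we obtain
$$\delta^{-2}\mathcal AW_-\le\gamma+\delta-x-(\kappa B-3M)d_1.$$
Hence $B^3\mathcal AW_-\le\gamma B+1-(1-\varepsilon)(n+Kd_1)$. Integrating against $\boldsymbol\pi$ gives, for large $B$,
$$J(f\text{-rule})\le\frac{\gamma B+1}{1-\varepsilon}=\gamma B+O(1). \tag{11}$$
Together, (10) and (11) prove both estimates of Theorem 1 for $\kappa=\kappa(k)$.

### 5.4. Step 4: The Range of Penalties

The functions $\gamma(k)$ and $\kappa(k)$ are continuous by dominated convergence. As $k\to1$, we have $c\to0$ while $\gamma(k)/c$ stays bounded. Hence $0<\kappa(k)<\gamma(k)\to0$.

As $k\to0$, the constant $c$ has a positive limit and $\gamma(k)\to\infty$. The optimal cost is nondecreasing in $K$, and multiplying $K$ by a factor greater than one multiplies it by at most that factor. Step 3 therefore gives
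$$\gamma(k)\le\gamma(\tfrac12)\max\big\{1,\ \kappa(k)/\kappa(\tfrac12)\big\}.$$
Thus $\kappa(k)\to\infty$, and every $\kappa>0$ is attained.

Finally, $\kappa$ determines $\gamma=\lim J^*/B$, and hence $\mathcal T$. By Appendix A, the vertices of $\mathcal T$ have conformal preimages $\infty,0,1,1/k$. Their cross-ratio is determined by $\mathcal T$, so $k$ is unique. This proves Theorem 1. ∎

## 6. Conclusions

For a balanced exponential BSCS with many batteries and a penalty of order $B^2$, we found the optimal dependence of the admission limit on the charged stock. It comes from the conformal map of a trapezoid onto an equilateral triangle. The resulting rule is optimal up to a bounded cost, even against policies that idle servers.

Exact balance is essential to this method. A capacity mismatch of order $1/B$ adds a drift to $\mathcal L$ and destroys its conformal invariance. That case and non-exponential service times are not treated here. We have also not evaluated numerically how much the optimal curve saves over the best constant limit.

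## Appendix A. Proof of Lemma 1

**Boundary values.** Consider the Schwarz–Christoffel map of the lower half-plane with derivative $c\,\xi^{-1/3}(1-\xi)^{-1/3}(1-k\xi)^{-2/3}$. Its image is a convex quadrilateral, with angles $120^\circ$ at the images of $0,1$ and $60^\circ$ at those of $1/k,\infty$. The intervals $(0,1)$ and $(-\infty,0)$ go to sides of lengths $1$ and $\gamma$. After a rigid motion the image is therefore $\mathcal T$, and $\infty,0,1,1/k$ go to $\zeta_0,0,\tau,\gamma+\tau$.

In the variable $\xi$, the map $F$ is the Schwarz–Christoffel map with derivative proportional to $\xi^{-2/3}(1-\xi)^{-2/3}$. For real $\xi<1$, we thus have $q=h(\xi)$ and $dt=m(\xi)\,d\xi$.

Now apply (5) and (6) to each side.

- On $s+t=0$, we have $dy=0$ and $dx=q\,dt$. So $y=0$, and $x$ runs from $0$ to $f(0)$.
- On $s=0$, we have $dy=dt$ and $dx=q\,dt$. So $y=t$, and $x=f(y)$ by (4).
- On $t=1$, we have $dy=0$, so $y=1$.
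- On $s=\gamma$, we have $dx=0$, so $x=0$.

**Injectivity.** We use the Noshiro–Warschawski argument. Put $Z=-x+\tau y$. Since $\mathcal T$ is convex, any distinct $\zeta,\zeta'\in\mathcal T$ satisfy
$$\frac{Z(\zeta')-Z(\zeta)}{\zeta'-\zeta}=\int_0^1F\big(\zeta+u(\zeta'-\zeta)\big)\,du.$$
The right side has positive real part, because $\operatorname{Re}F>0$ except at $\zeta_0$. Hence $(s,t)\mapsto(x,y)$ is a homeomorphism onto the closed Jordan domain bounded by the image of $\partial\mathcal T$. This domain is $\Omega_f$.

**Derivatives.** The Jacobian determinant of (6) is $-(p^2+pq+q^2)=-|F|^2$, and inversion gives (7).

Both Schwarz–Christoffel derivatives are asymptotic to nonzero multiples of $\xi^{-4/3}$ at infinity. So $|F(\zeta)|$ is comparable to $|\zeta-\zeta_0|$ near $\zeta_0$, and by compactness on all of $\mathcal T$. It follows that
$$x+y\le2|Z|=O(|\zeta-\zeta_0|^2)=O(|F|^2).$$
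The derivatives in (7) are $O(1/|F|)$, which gives the stated bound. ∎

## Appendix B. Proof of Lemma 2

**Existence.** The three prescribed second derivatives in (8) are bounded and continuous on $\Sigma$. By Lemma 1 they are locally Lipschitz in its interior. For $x<f(y)$, their compatibility conditions are
$$s_y=t_x,\qquad t_y=-s_x-t_x,$$
and both follow from (7). For $x>f(y)$, the three functions are $0$, $0$ and $\gamma-f(y)$, which are also compatible.

The conditions thus hold almost everywhere, and hence in distributions. Since $\Sigma$ is convex, two integrations give $V\in C^2(\Sigma)$. Its gradient does not depend on $x$ for $x\ge f(1)$, so it is bounded. Adding the three second derivatives gives property 1.

**Property 3.** The table in Lemma 1 and the extension of $s,t$ give
$$\begin{aligned}
\partial_xV_y&=t-1=0&&\text{on }y=1,\\
\partial_y(V_x+V_y)&=\gamma-s=0&&\text{on }x=0,\\
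\partial_x(V_x+V_y)&=s+t=0&&\text{on }y=0.
\end{aligned}$$
Starting from $\nabla V(0,1)=0$, we obtain the stated equalities.

By (7), $t-y$ is nondecreasing in $x$, and $s+t-y$ is nonincreasing in $x$. Both vanish for large $x$. Hence $V_{xy}\le0$ and $\partial_x(V_x+V_y)\ge0$. The second inequality gives $V_x+V_y\ge0$, that is, $\partial_3V\le0$. The first gives
$$V_y(x,y)\le V_y(0,y)=-V_x(0,y)\le-V_x(0,1)=0.$$

**Property 2.** On $\{x\ge f(y)\}$ we have $\nabla V_x=0$, so $V_x$ is constant there. To find the constant, take $x\ge f(1)$ and compute
$$V_x(x,0)=-V_y(x,0)=\int_0^1V_{yy}\,dy=\gamma-\int_0^1f=\kappa.$$
For $x<f(y)$, we have $V_{xx}=s>0$, so $V_x<\kappa$.

**Property 4.** Define $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''(u)=u^{-1/2}\mathbf 1\{u\le1+f(1)\}$. Put $\varphi=M_0(\chi(x)+\chi(y))$, which is $C^1$ with bounded gradient.

For $x<f(y)$, all third derivatives of $V$ are $O((x+y)^{-1/2})$. For $x>f(y)$, the only nonzero one is $V_{yyy}=-f'(y)$. So for large $M_0$ we have $|\partial_j^3V|\le\partial_j^2\varphi$ in the interior of $\Sigma$, off the curve $x=f(y)$.

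A segment $[z,z+\delta e_j]$ in the interior of $\Sigma$ meets this strictly concave curve at most twice. Taylor's formula gives
$$\begin{aligned}
\big|D_jV-\tfrac12\partial_j^2V\big|
&\le\delta^{-2}\int_0^\delta\frac{(\delta-u)^2}2\,\big|\partial_j^3V(z+ue_j)\big|\,du\\
&\le\delta^{-1}\int_0^\delta(\delta-u)\,\partial_j^2\varphi(z+ue_j)\,du=\delta\,D_j\varphi.
\end{aligned}$$
The first and last expressions are continuous in $z$, so the inequality extends to all segments in $\Sigma$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

**First, we pass to the limit in the balance equations.** Put $\eta^B=(\delta/\mathbb P_g)\boldsymbol\pi$ and $\sigma_j^B=d_j\boldsymbol\pi/\mathbb P_g$. By (3), each $\sigma_j^B$ is a probability measure. By (2), all these measures live on one compact set. For $W\in C^2(\Sigma)$, we have $D_jW=\frac12\partial_j^2W+o(1)$ uniformly there. Hence (1) gives
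$$\int\mathcal LW\,d\eta^B=\sum_j\int\partial_jW\,d\sigma_j^B+O(\delta)+o(\delta/\mathbb P_g).$$
Taking $W=x^2$ shows that the mass $\delta/\mathbb P_g$ of $\eta^B$ is bounded. Any subsequential limit consists of a finite measure $\eta\ge0$ on $\Omega_g$ and probability measures $\sigma_j$ on $\Gamma_j$, with
$$\int\mathcal LW\,d\eta=\sum_j\int\partial_jW\,d\sigma_j,\qquad W\in C^2(\Sigma). \tag{12}$$

**Second, we solve (12).** In Wirtinger notation, $\partial_j=e_j\partial+\bar e_j\bar\partial$ and $\mathcal L=3\partial\bar\partial$. Put
$$\rho=\sum_je_j\sigma_j,\qquad G(z)=\frac1\pi\int\frac{d\rho(w)}{w-z}.$$
Then $G$ is locally integrable and $\bar\partial G=-\rho$. Equation (12) says that $\partial\bar\partial(3\eta-G-\bar G)=0$ in distributions on $\mathbb C$. By Weyl's lemma, the expression in parentheses is a harmonic function. It tends to zero at infinity, so
$$\eta=\tfrac23\operatorname{Re}G\,dA. \tag{13}$$
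Outside $\Omega_g$, the function $G$ is holomorphic, has zero real part, and vanishes at infinity. It is therefore zero there, and so $\rho$ annihilates every polynomial in $z$.

We use two classical results [20, Theorems 20.5 and 17.13]. By Mergelyan's theorem, a function continuous on a closed Jordan domain and holomorphic inside is a uniform limit of polynomials. By the F. and M. Riesz theorem, a measure on the unit circle that annihilates $e^{i\ell\theta}$ for all $\ell\ge1$ is absolutely continuous.

Transfer $\rho$ to the circle by a Riemann map, which extends to a homeomorphism of the closures. By Mergelyan's theorem, the transferred measure annihilates $e^{i\ell\theta}$ for all $\ell\ge0$. It is therefore absolutely continuous and has total mass zero. Its primitive is continuous and periodic, and integration by parts shows that its negative Fourier coefficients vanish.

Thus there is a function $\tilde U$, continuous on $\Omega_g$ and holomorphic inside, with $d\tilde U=i\,d\rho$ along the boundary. At most two of the arcs meet at any point, and any two of the $e_j$ are linearly independent over $\mathbb R$. Since $\rho$ has no atoms, neither does any $\sigma_j$.

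Along $\Gamma_j$ we have $d\tilde U=ie_j\,d\sigma_j$. The boundary values of $\tilde U$ therefore travel once counterclockwise around a unit equilateral triangle, whose $j$th side has outer normal $e_j$. By the argument principle and the open mapping theorem, $\tilde U$ is a conformal map onto this triangle. Hence $\tilde U=U$ up to translation, and $\sigma_j=|dU|$ on $\Gamma_j$.

The boundary is rectifiable, so for interior $z$, integration by parts and Cauchy's formula give
$$G(z)=\frac1{\pi i}\oint\frac{dU(w)}{w-z}=\frac1{\pi i}\oint\frac{U(w)\,dw}{(w-z)^2}=2U'(z).$$
By (13), $\eta=\frac43\operatorname{Re}U'\,dA$. The harmonic function $\operatorname{Re}U'$ is thus nonnegative. If it vanished at an interior point, $U'$ would be constant and $\Omega_g$ would be an equilateral triangle. This is impossible, because $\Omega_g$ has a $120^\circ$ angle at the origin.

All subsequential limits agree, and $\eta$ has mass $\alpha\in(0,\infty)$. This proves Theorem 2.

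**Finally, we prove Corollary 1.** By Theorem 2, $J(g\text{-rule})/B\to\alpha^{-1}(\int x\,d\eta+\kappa)$. Taking $W=V$ in (12) and using Lemma 2 gives
$$\lim_{B\to\infty}\frac{J(g\text{-rule})}B-\gamma=\frac1\alpha\left[\int(x-f(y))^+\,d\eta+\int(\kappa-\partial_1V)\,d\sigma_1\right].$$
Both integrands are nonnegative. If $g>f$ somewhere, the first integral is positive, because $\eta$ has a positive density. If $g<f$ somewhere, the second is positive, because $\sigma_1$ charges every subarc of $\Gamma_1$. ∎

## Appendix D. Proof of Corollary 2

**(a)** On the short base, $F-1=(\tau-1)q$ and $q=f'$. Hence
$$|F(\tau u)-F(\tau)|=f'(u). \tag{14}$$
Apply Smirnov's theorem to $\mathcal T$ with $(A_1,A_2,A_3,X)=(0,\zeta_0,\tau,\tau u)$.

**(b)** The map $\zeta\mapsto z=-\overline{Z(\zeta)}$ from $\mathcal T$ to $\Omega_f$ is anticonformal. So is the reflection $(s,t)\mapsto(s,1-s-t)$ of $\mathcal T$. Apply the reflection, then $\zeta\mapsto z$, and then $U$. The composition maps $\mathcal T$ conformally onto a unit equilateral triangle and sends $\zeta_0,0,\tau$ to its vertices. It therefore equals $F$ up to a rigid motion.

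The first two maps send the segment from $\tau u$ to $\tau$ onto $\Gamma_1\cap\{y\le1-u\}$. By (14), $\sigma_1(y\le1-u)=f'(u)$. Since arrivals are Poisson, $\sigma_1^B$ is the distribution seen by blocked EVs. As $\sigma_1$ has no atoms, the claim follows from Theorem 2.

**(c)** Take $g\equiv a$. By Theorem 2 and Smirnov's theorem, $\sigma_3(y=0)=H(a)$. On the set $\{n<S,\ b\le S\}$ we have $d_3\ge1/S$. Since $\sigma_3$ has no atom at the origin, this set has probability $o(\mathbb P_g)$.

Write $\pi_i=\boldsymbol\pi(b=i)$. For $i<S$ and large $B$, flow balance between levels $i$ and $i+1$ gives $\pi_i=\frac{i+1}S\pi_{i+1}+o(\mathbb P_g)$. Hence
$$\pi_i=\frac{S!}{i!\,S^{S-i}}\,\pi_S+o(\mathbb P_g). \tag{15}$$
The same balance equations make the following sum telescope:
$$\mathbb P_g\,\sigma_3^B(b<S)=\sum_{i<S}\Big(1-\frac iS\Big)\pi_i+o(\mathbb P_g)=\pi_S+o(\mathbb P_g).$$
Again because there is no atom at the origin, $\sigma_3^B(b<S)\to H(a)$. Thus $\pi_S/\mathbb P_g\to H(a)$. Since $1-\mathbb P_{\rm enough}=\sum_{i<S}\pi_i+o(\mathbb P_g)$, the claim follows from (15). ∎
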